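\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\Indep}{\mathrel{\perp\!\!\!\perp}}

\title{An Elementary Proof of Causal Effect Recovery\\ under Selection Bias and Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hafer and Marx showed that the causal effect $E[Y\mid do(X)]$ can be recovered from confounded, selection-biased data by two nested regressions, given unbiased data on the treatment and suitable proxies. Their proof rests on the do-calculus and on the theorem that d-separation implies conditional independence. We give a complete proof of about one page that uses neither. A single lemma, which splits the noise of the model into two groups, removes both biases. It is proved by one shortest-path argument, one substitution and a one-line induction. The proof allows multivariate treatments and arbitrary latent variables, needs no densities, and recovers the whole interventional distribution.
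\end{abstract}

\noindent\textbf{Keywords:} Causal Inference, Selection Bias, Backdoor Adjustment, d-Separation

\section{Introduction}

Observational data can misrepresent the effect of a treatment $X$ on a target $Y$ in two ways. The two variables may have common causes, and a unit may be recorded only if it is selected ($S=1$). The main theorem of Hafer and Marx \cite[Theorem~1]{HM} corrects for both with the help of proxies $Z=Z^+\cup Z^-$. One regresses $Y$ on $(X,Z)$ among the selected units, regresses the result on $(X,Z^+)$ in the population, and averages over $Z^+$. We borrow their running example, shown in Figure~\ref{fig}(a), in which $X$ is income, $Y$ is loan default, and $S$ records whether a loan was issued.

The published derivation takes four lines because it quotes the results that turn graphical assumptions into statements about distributions. Those results carry the difficulty. For instance, if $S$ is an isolated node and $Z^-=\emptyset$, the theorem is Pearl's backdoor adjustment theorem. Our aim is to simplify the whole argument, from the definition of the model to the formula, using only basic properties of conditional expectation. We contribute the following.
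\begin{itemize}
\item We prove one lemma on splitting the noise of a causal model (Section~\ref{sec:split}). It replaces the do-calculus, the global Markov property and the constructions behind them.
\item We obtain the theorem by applying this lemma once to $S$ and once to $X$ (Section~\ref{sec:main}).
\end{itemize}

\begin{figure}[t]
\centering
\newcommand{\common}{%
\node (X) at (0,2.6) {$X$}; \node (Y) at (2.6,2.6) {$Y$};
\node (P) at (1.3,2.08) {$Z^+$}; \node (M) at (2.6,0) {$Z^-$};
\node[fill=gray!20] (U) at (2.04,1.3) {$U$};
\draw[->] (U)--(Y); \draw[->] (U)--(P); \draw[->] (U)--(M);}
\tikzset{dag/.style={>=stealth,every node/.style={circle,draw,inner sep=0pt,minimum size=6mm,font=\scriptsize}}}
\begin{tabular}{c@{\qquad\quad}c@{\qquad\quad}c}
\begin{tikzpicture}[dag]\common
\node[double] (S) at (0,0) {$S$};
\draw[->] (X)--(Y); \draw[->] (X)--(S); \draw[->] (X)--(M);
\draw[->] (M)--(Y); \draw[->] (M)--(S); \draw[->] (P)--(X);
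\end{tikzpicture}&
\begin{tikzpicture}[dag]\common
\node[double] (S) at (0,0) {$S$};
\end{tikzpicture}&
\begin{tikzpicture}[dag]\common
\draw[->] (M)--(Y);
\end{tikzpicture}\\
(a)&(b)&(c)
\end{tabular}
\caption{(a) The loan example of \cite{HM}, with $U$ unobserved. (b) The subgraph used for selection, in which $S$ is cut off from $Y$. (c) The subgraph used for confounding, in which $X$ is cut off from $Y$.}
\label{fig}
\end{figure}

\section{Related Work}

The theorem builds on the selection backdoor criterion of Bareinboim et al.\ \cite{BTP} and on the unconfounded case treated by Boeken et al.\ \cite{Boeken}. Hafer and Marx derive it from the second rule of do-calculus. Concurrently, de Aguas et al.\ \cite{deAguas} obtained the formula under similar conditions from the backdoor criterion.

Written out in full, these proofs have two layers. The first turns a statement about interventions into d-separation statements. This can be done with intervention nodes \cite{Pearl95}, by first adjusting for the parents of $X$ \cite{Pearl09}, with twin networks \cite{SVR}, or, most directly, with single-world intervention graphs \cite{RR}. The second layer is the global Markov property, by which d-separation implies conditional independence. With densities, it is usually proved by marginalizing to an ancestral set, factorizing over the moral graph, and rerouting paths to relate moral separation to d-separation \cite{LDLL}. Without densities, one uses an induction on the nodes with the axioms of conditional independence \cite{LDLL,Forre}. Our lemma replaces both layers. Its proof stays inside one subgraph, and the same function describes $Y$ before and after the intervention, so no transfer between two models is needed.

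The ingredients have precedents. The subgraph is that of Darwiche's pruning test for d-separation \cite[Chapter~4]{Darwiche}, and our Step~1 proves the direction of the test that we need. Closest to our argument, Heymann, De Lara and Chancelier \cite{HDC} derive a do-calculus by splitting the conditioning set into two parts with disjoint ancestral closures. They allow cycles but assume countable spaces, and the link to d-separation is the subject of a companion paper \cite{DCH}. Related decompositions appear as c-components \cite{TP}, in the theory of structural independence \cite{FSM,Mayer}, and in recent work on semantic separation \cite{Zhang} and the napkin formula \cite{Napkin}. Our Step~3 is the fact from information theory that two parties with independent inputs remain independent given their public conversation \cite{AC,Maurer}. Finally, viewing selection as a second treatment is customary in epidemiology \cite{HR}. What we add is the combination of these ideas into a short, complete proof for general distributions.

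\section{Recoverability and Identifiability}

We fix the setting in Section~\ref{sec:prelim}, state the lemma in Section~\ref{sec:split}, and turn to the theorem in Section~\ref{sec:main}. The full proofs are in Appendix~\ref{app:proofs}.

\subsection{Preliminaries and Notation}\label{sec:prelim}

Let $\gG_s$ be a finite directed acyclic graph (DAG) whose nodes are real random variables or vectors. Among them are a real target $Y$, a binary selection variable $S$, and disjoint sets $X$ and $Z$ containing neither. Any other node may be latent. For a DAG $\gG$, we write $\Indep_{\gG}$ for d-separation and $\gG_{\underline A}$ for $\gG$ without the edges leaving $A$. Every node counts as its own ancestor, and $P_W$ is the law of $W$.

\medskip\noindent\textbf{Interventions}\quad
A causal DAG model specifies the law of each node given its parents. We realize these laws by equations
\begin{equation}\label{eq:scm}
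v=f_v(\mathrm{pa}(v),\varepsilon_v)
\end{equation}
with measurable $f_v$ and independent noises $\varepsilon_v$. This is always possible (Appendix~\ref{app:defs}). For a set $A$ of nodes, $Y_a$ is the value of $Y$ when the equations of $A$ are replaced by $A=a$. Thus $E[Y\mid do(X=x)]=E[Y_x]$.

\medskip\noindent\textbf{Recoverability}\quad
A causal quantity is \emph{identifiable} if the graph and the observational law determine it. It is \emph{s-recoverable} from biased data on $M$ and external data on $T$ if the graph, $P(M\mid S=1)$ and $P(T)$ determine it. The definition in \cite[Definition~1]{HM} requires both of these distributions to be positive. We use only two consequences of that requirement (Appendix~\ref{app:ass}):
\begin{equation}\label{eq:pos}
P(S=1\mid X,Z)>0\ \text{ a.s.},\qquad P_X\otimes P_{Z^+}\ll P_{X,Z^+},
\end{equation}
where $Z^+$ consists of the non-descendants of $X$ in $Z$. We put $Z^-=Z\setminus Z^+$.

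\subsection{Splitting the Noise}\label{sec:split}

The following lemma is a functional form of conditional ignorability \cite{RosRub}.

\begin{lemma}\label{lem}
Let $A$, $W$ and $\{Y\}$ be disjoint sets of nodes of a DAG $\gG$ with equations \eqref{eq:scm}. Suppose that $W$ contains no descendant of $A$ and that $Y\Indep_{\gG_{\underline A}}A\mid W$. Then there are a subvector $\alpha$ of the noises and a measurable function $\varphi$ such that
\[
\alpha\Indep A\mid W,\qquad Y=\varphi(\alpha,A,W),\qquad Y_a=\varphi(\alpha,a,W)\ \text{ for all }a.
\]
\end{lemma}

\noindent\textit{\textbf{Proof Sketch:} Delete the edges leaving $A\cup W$ and keep only the ancestors of $A\cup W\cup\{Y\}$. This disconnects $Y$ from $A$. Give the noises in the component of $Y$ to one party and the rest to another. The parties can announce the nodes of $W$ one at a time, each using only its own noises and the earlier announcements. No announcement makes them dependent, and afterwards the second party can compute $A$.}

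\subsection{Identification under Both Biases}\label{sec:main}

The hypotheses are those of \cite[Assumption~2]{HM}.

\begin{assumption}\label{ass}
With $Z=Z^+\cup Z^-$ as above:
\begin{enumerate}
\item $S\Indep_{\gG_s}Y\mid X\cup Z$;
\item $Y\Indep_{(\gG_s)_{\underline X}}X\mid Z^+$;
\item $X\cup Z\cup\{Y\}\subseteq M$ and $X\cup Z\subseteq T$.
\end{enumerate}
\end{assumption}

\noindent\textit{\textbf{Remark:} Every path from a childless node is a backdoor path. So for childless $S$, the first two conditions are the hypothesis of Lemma~\ref{lem} for $(A,W)=(\{S\},X\cup Z)$ and for $(A,W)=(X,Z^+)$. Figure~\ref{fig}(b) and (c) show the two resulting subgraphs.}

\begin{theorem}[{Hafer and Marx \cite[Theorem~1]{HM}}]\label{thm}
Under Assumption~\ref{ass} and positivity \eqref{eq:pos}, the causal effect is identifiable and s-recoverable. Wherever it exists, it is given by
\begin{equation}\label{eq:main}
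E[Y\mid do(X=x)]=\int E\bigl[\,E[Y\mid X,Z^+,Z^-,S=1]\bigm| X=x,\,Z^+=z^+\bigr]\,P_{Z^+}(dz^+).
\end{equation}
The identity holds at every such $x$ for a suitable version of the outer conditional expectation, and at $P_X$-almost every such $x$ for arbitrary versions. It also holds with $Y$ replaced by $h(Y)$ for any measurable $h\ge0$.
\end{theorem}

\noindent\textit{\textbf{Proof Sketch:} The lemma for $S$ removes the condition $S=1$, so the integrand is $E[Y\mid X=x,Z^+=z^+]$. The lemma for $X$ shows that this equals $E[Y_x\mid Z^+=z^+]$.}

\section{Conclusion}

Both graphical conditions of Hafer and Marx say that a set of nodes is disconnected from $Y$ after pruning. Splitting the noise along this cut proves their theorem directly from the equations of the model. Taking indicator functions for $h$ recovers the distribution $P(Y\mid do(X))$ as well.

\medskip\noindent\textbf{Limitations and Future Work:}
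The simplification concerns the complete argument. For a reader who grants the do-calculus and the global Markov property, the calculation in \cite{HM} is already short. Our proof also depends on acyclicity, since it reveals $W$ in a topological order. Models with feedback would need a substitute for that step.

\appendix
\section{Theoretical Details}

\subsection{Definitions and Preliminaries}\label{app:defs}

\textbf{d-Separation}\quad
A path is a sequence of distinct nodes in which consecutive nodes are adjacent. An inner node is a \emph{collider} if both of its edges on the path point into it. A path is \emph{open} given $W$ if its colliders are ancestors of $W$ and its other inner nodes lie outside $W$. We write $Y\Indep_{\gG}A\mid W$ if no path in $\gG$ from $Y$ to $A$ is open given $W$.

\medskip\noindent\textbf{Noise representation}\quad
To obtain \eqref{eq:scm}, let $\varepsilon_v$ be uniform on $(0,1)$ and let $f_v$ be the quantile function of $v$ given its parents. A vector node is generated in this way one coordinate at a time. The equations reproduce the conditional law of each node, and hence the observational law and every interventional law. These are the only laws in Theorem~\ref{thm}, so \eqref{eq:scm} adds no assumption.

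\medskip\noindent\textbf{Conditioning}\quad
Besides the tower property and Fubini's theorem, we use two basic facts about random vectors \cite[Chapter~6]{Kallenberg}. First, the symmetric relation $\alpha\Indep\beta\mid W$ holds if and only if the conditional law of $\beta$ given $(\alpha,W)$ is a function of $W$ alone. It is preserved when $\alpha$ is replaced by a function of $(\alpha,W)$. Second, $E[F(\alpha,W)\mid W]=\int F(u,W)\,P(\alpha\in du\mid W)$ for measurable $F\ge0$.

\subsection{Discussion of Assumptions}\label{app:ass}

\textbf{Positivity}\quad
In the setting of \cite{HM}, $(X,Z)$ has positive densities $p(x,z)$ and $p(x,z\mid S=1)$. Then $P(S=1\mid x,z)=P(S=1)\,p(x,z\mid S=1)/p(x,z)>0$. Moreover, a $P_{X,Z^+}$-null set is Lebesgue null, and hence null for $P_X\otimes P_{Z^+}$. So \eqref{eq:pos} holds.

\medskip\noindent\textbf{Null sets}\quad
The clause on versions in Theorem~\ref{thm} is implicit in any statement about a continuous treatment. If $X\to Y$ and $P(X=x)=0$, altering $f_Y$ at $x$ alone can change the effect at $x$ without changing any observed law. When both sides of \eqref{eq:main} are continuous in $x$, they agree on the entire support of $X$.

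\subsection{Identification Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem}]
Delete from $\gG$ all edges leaving $A\cup W$. In the resulting graph keep only the ancestors of $A\cup W\cup\{Y\}$, and call what remains $\gH$. Let $K$ be the connected component of $Y$ in $\gH$. Put $\alpha=(\varepsilon_v)_{v\in K}$, and let $\beta$ collect all other noises.

\smallskip\noindent\emph{Step 1: $K$ does not meet $A$.}
In $\gH$, let $L$ be the set of ancestors of $Y$, and $R$ the set of ancestors of $A$ outside $L$. No edge leaves $A$, so $A\subseteq R$. Suppose that $K$ meets $A$, and take a shortest path in $\gH$ from $L$ to $R$, with ends $\ell\in L$ and $r\in R$. Its inner nodes lie outside $L\cup R$, so they are ancestors of $W$. Extend it by directed paths in $\gH$, possibly of length zero, from $\ell$ to $Y$ and from $r$ to $A$:
\[
\underbrace{Y\leftarrow\cdots\leftarrow\ell}_{\text{in }L}
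\ -\ \underbrace{\vphantom{Y}\cdots\cdots\cdots\cdots}_{\text{ancestors of }W}\ -\
\underbrace{r\to\cdots\to A}_{\text{in }R}\,.
\]
The last piece avoids $L$ because $r\notin L$. The three pieces are therefore disjoint and form a path. Its colliders all lie in the middle piece. Each of its other inner nodes has an outgoing edge in $\gH$, and so is not in $W$. Hence the path is open given $W$ in $\gG_{\underline A}\supseteq\gH$, a contradiction.

\smallskip\noindent\emph{Step 2: substitution.}
If $v$ is a node of $\gH$, each parent of $v$ in $\gG$ lies in $A\cup W$ or in the same component of $\gH$ as $v$. Substitute the equations \eqref{eq:scm} repeatedly into that of $v$, stopping at nodes of $A\cup W$. This writes $v$ as a function of its proper $\gG$-ancestors in $A\cup W$ together with $\alpha$ if $v\in K$, and together with $\beta$ if $v\notin K$.

For $v=Y$ we obtain $Y=\varphi(\alpha,A,W)$. Setting $A=a$ changes neither the equations used here nor the non-descendants $W$, so $Y_a=\varphi(\alpha,a,W)$. The nodes of $A$ lie outside $K$. Going through them in topological order shows that $A$ is a function of $(\beta,W)$. It therefore remains to prove $\alpha\Indep\beta\mid W$.

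\smallskip\noindent\emph{Step 3: revealing $W$.}
List $W$ in topological order as $W_1,\dots,W_k$. No $W_j$ has an ancestor in $A$, so by Step~2 it is a function of $(\alpha,W_{<j})$ or of $(\beta,W_{<j})$. We start from $\alpha\Indep\beta$ and assume inductively that $\alpha\Indep\beta\mid W_{<j}$. By symmetry, let $W_j$ be a function of $(\alpha,W_{<j})$. Then
\[
P(\beta\in\cdot\mid\alpha,W_{\le j})=P(\beta\in\cdot\mid\alpha,W_{<j})=P(\beta\in\cdot\mid W_{<j}).
\]
The right side is a function of $W_{\le j}$ alone, so $\alpha\Indep\beta\mid W_{\le j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
It suffices to treat $h(Y)$ with $h\ge0$, since \eqref{eq:main} then follows by subtracting the identities for the positive and negative parts of $Y$.

\smallskip\noindent\emph{Selection.}
We may assume that $S$ is childless in this paragraph. Otherwise, attach a copy of $S$ as a new child of $S$ and use the copy; every path from $Y$ to it passes through $S$, so Assumption~\ref{ass}(1) persists. Apply Lemma~\ref{lem} with $A=\{S\}$ and $W=X\cup Z$. Setting a childless node to $1$ leaves $Y$ unchanged, so $Y=\varphi(\alpha,1,W)$ with $\alpha\Indep S\mid W$. Hence $Y\Indep S\mid X,Z$, and
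\begin{equation}\label{eq:sel}
E[h(Y)\mid X,Z,S=1]=E[h(Y)\mid X,Z]
\end{equation}
almost surely given $S=1$. Both sides are functions of $(X,Z)$, so by the first part of \eqref{eq:pos} they also agree almost surely in the population.

\smallskip\noindent\emph{Confounding.}
Now take $\alpha$ and $\varphi$ from Lemma~\ref{lem} with $A=X$ and $W=Z^+$, and put
\[
g(x,z^+)=\int h\bigl(\varphi(u,x,z^+)\bigr)\,P(\alpha\in du\mid Z^+=z^+).
\]
Since $Y_x=\varphi(\alpha,x,Z^+)$, we have for every $x$
\[
E[h(Y_x)]=\int g(x,z^+)\,P_{Z^+}(dz^+).
\]
Since $Y=\varphi(\alpha,X,Z^+)$, and $\alpha$ has the same law given $(X,Z^+)$ as given $Z^+$,
\[
g(X,Z^+)=E[h(Y)\mid X,Z^+]=E\bigl[\,E[h(Y)\mid X,Z,S=1]\bigm|X,Z^+\bigr],
\]
where the last step uses the tower property and \eqref{eq:sel}. The last two displays give \eqref{eq:main} for $h(Y)$ at every $x$, with the version $g$.

\smallskip\noindent\emph{Recoverability.}
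Any other version agrees with $g$ almost everywhere under $P_{X,Z^+}$, and hence under $P_X\otimes P_{Z^+}$ by \eqref{eq:pos}. By Fubini's theorem it gives the same integral for $P_X$-almost every $x$. Finally, the inner expectation in \eqref{eq:main} is computed from $P(X,Y,Z\mid S=1)$, and the outer expectation and the integral from $P(X,Z)$. Both distributions are available by Assumption~\ref{ass}(3), so the effect is identifiable and s-recoverable.
\end{proof}

\end{document}
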